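\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\Int}{\mathrm{Int}}

\title{The optimal partition for Gasser--M\"uller regression:\\
the exact price of a random design in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gasser--M\"uller estimator integrates a kernel over convex cells, each of which contains its own design point. Its best-known defect is that, under a random design on an interval, its variance is $3/2$ times that of the local linear estimator. The smallest factor that any choice of cells can achieve is determined here in every dimension. On an interval, it equals $2\sum_{j\geq 0} j!/(j+2)^{j+1}\approx 1.3132$, and a taut string attains it. In every dimension $d\geq 2$, it equals $1$, so the defect disappears. The optimal cells use neither the responses nor the design density, and they leave the leading bias unchanged. As a consequence, a Dirichlet-kernel Gasser--M\"uller estimator on the simplex has, for all $d\geq 2$, the same asymptotic mean integrated squared error as the Dirichlet-kernel local linear estimator, although its weights are nonnegative.
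\end{abstract}

\section{Introduction}

The estimator of Gasser and M\"uller (GM) \cite{GM} divides the support of the covariate into cells, one around each design point, and weights each response by the integral of a kernel over its cell. With a nonnegative kernel, the estimate never leaves the range of the responses. Its leading bias does not involve the design density, and it has no random denominator. The Nadaraya--Watson (NW) estimator has only the first of these three properties, and the local linear (LL) estimator has only the second.

These advantages come at a price when the design is random. On an interval, with cells that meet halfway between consecutive design points, the asymptotic variance of the GM estimator is $3/2$ times that of its competitors \cite{MM,CM,Fan}. Chu and Marron \cite{CM} showed that dividing every spacing in some other fixed proportion only increases this factor. The resulting efficiency of $2/3$ was one of the arguments by which Fan \cite{Fan} established LL smoothing as the standard method. Known remedies, such as those of Hall and Turlach \cite{HT}, average over many neighboring design points and give up the rule of one cell around each point.

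In several dimensions, the cells are usually taken to be Voronoi cells. Their normalized volumes have a nondegenerate limit law \cite{DGLW}, so the source of the inflation persists. It also affects nearest-neighbor matching, where efficiency is restored by letting the number of neighbors diverge \cite{LDH}; see \cite{HM} for bias reduction in that setting. Allocations of equal volumes to Poisson points have been constructed, but the gravitational cells of \cite{CPPR} need not be convex, and the convex transport cells of \cite{HS} need not contain their points.

On the simplex, Daayeb, Genest, Khardani, Klutchnikoff and Ouimet \cite{DGKKO} recently extended the beta-kernel smoother of Chen \cite{Chen00} to a Dirichlet-kernel GM (D-GM) estimator. They asked how it compares with the Dirichlet-kernel LL (D-LL) estimator of \cite{GO}. Their theory postulates small convex cells that contain their design points and have almost equal masses, and it reaches the optimal rate for $d\leq 3$. For randomly generated designs, they observe that Voronoi cells violate the diameter condition by a logarithmic factor. By \cite{DGLW}, these cells violate the mass condition as well. This leaves open a basic question: is the inflation inherent in the GM construction, or is it due to a poor choice of cells?

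The present paper answers this question by optimizing over all partitions into convex cells that contain their design points. First, it is shown that the best possible variance factor on an interval is
\begin{equation}\label{eq:tau}
\tau_1=\int_0^\infty \frac{2\,\rd a}{e^{2a}-ae^{a}}=2\sum_{j=0}^\infty\frac{j!}{(j+2)^{j+1}}\approx 1.3132.
\end{equation}
Thus $3/2$ can be improved, but part of the loss is unavoidable. Second, it is shown that the best possible factor is $\tau_d=1$ for every $d\geq 2$. The partition that achieves it has a negligible discretization error in all dimensions, including after integration up to the boundary of the simplex.

Three classical tools are borrowed. The first is the taut string and its simultaneous minimization of all convex functionals of the slope \cite{BBBB,DK}; its energy around a Brownian path was studied in \cite{LS}. The second is the description of a path of least variation in a tube, as in the theory of truncated variation \cite{LM}. The third is the equitable subdivision theorem for two planar measures \cite{BKS,Sakai,Soberon}, whose version for points in a polygon appears in \cite{CAY}. The contributions made here are the evaluation of \eqref{eq:tau}, the optimality theorems, and a construction that equalizes the volumes while controlling the bias, even though the subdivision theorem says nothing about the shapes of its cells.

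The two partitions are defined in Section~\ref{sec:def}, and the assumptions are discussed in Section~\ref{sec:ass}. Section~\ref{sec:main} states the results, whose consequences for the choice of an estimator are drawn in Section~\ref{sec:comp}. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:lemmas} collects the supporting lemmas.

\section{Definitions and notations}\label{sec:def}

Let $\Sd=\{\bb{s}\in[0,1]^d:\|\bb{s}\|_1\leq 1\}$, and set $s_{d+1}=1-\|\bb{s}\|_1$ for $\bb{s}\in\Sd$. The pairs $(\bb{X}_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, are independent and identically distributed. The covariate has density $f$ on $\Sd$, and
\[
Y_i=m(\bb{X}_i)+\e_i,\qquad \EE(\e_i\mid \bb{X}_i)=0,\qquad \EE(\e_i^2\mid \bb{X}_i)=\sigma^2(\bb{X}_i).
\]

A partition $B_1,\dots,B_n$ is called \emph{admissible} if, almost surely, the $B_i$'s are convex compact sets with disjoint interiors, their union is $\Sd$, and $\bb{X}_i\in\Int(B_i)$ for all $i$. These are the structural conditions (A4.a)--(A4.c) of \cite{DGKKO}. The partition must be measurable with respect to the $\sigma$-field $\mathcal{D}$ generated by the design and by auxiliary random variables independent of the data. Given a probability density $\kappa_{\bb{s},b}$ on $\Sd$, the GM estimator is
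\[
\hat m_{n,b}(\bb{s})=\sum_{i=1}^n W_iY_i,\qquad W_i=\int_{B_i}\kappa_{\bb{s},b}(\bb{x})\,\rd\bb{x}.
\]
Conditionally on $\mathcal{D}$, its mean is $m_b(\bb{s})+R_n(\bb{s})$ and its variance is $V_n(\bb{s})$, where
\[
m_b(\bb{s})=\int_{\Sd}\kappa_{\bb{s},b}\,m,\qquad
R_n(\bb{s})=\sum_{i=1}^n W_i\,m(\bb{X}_i)-m_b(\bb{s}),\qquad
V_n(\bb{s})=\sum_{i=1}^n\sigma^2(\bb{X}_i)W_i^2 .
\]
The partition affects only the discretization error $R_n$ and the variance $V_n$.

Two Dirichlet$(\alpha_1,\dots,\alpha_{d+1})$ densities serve as the main examples of $\kappa_{\bb{s},b}$. The \emph{mode-centered} kernel of \cite{DGKKO} has $\alpha_j=s_j/b+1$. The \emph{mean-centered} kernel, a variant of the modified beta kernel of \cite{Chen99}, has $\alpha_j=\max(s_j/b,1)$. Let $\iota=1$ in the first case and $\iota=0$ in the second, and define
\begin{gather*}
g(\bb{s})=\iota\sum_{j=1}^d\{1-(d+1)s_j\}\,\partial_jm(\bb{s})+\frac12\sum_{j,k=1}^d s_j(\mathbf{1}_{\{j=k\}}-s_k)\,\partial_j\partial_km(\bb{s}),\\
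\psi(\bb{s})=\{(4\pi)^d s_1\cdots s_{d+1}\}^{-1/2},\qquad v(\bb{s})=\psi(\bb{s})\sigma^2(\bb{s})/f(\bb{s}).
\end{gather*}

\paragraph{The taut-string partition ($d=1$).}
Let $X_{(1)}<\dots<X_{(n)}$ be the ordered design points. Let $(c_i^*)$ be the minimizer of $\sum_{i=1}^n(c_i-c_{i-1})^2$ subject to $c_0=0$, $c_n=1$, and $X_{(i)}\leq c_i\leq X_{(i+1)}$ for $i\in[n-1]$. The cut points of the partition are
\[
(1-1/n)\,c_i^*+(X_{(i)}+X_{(i+1)})/(2n),\qquad i\in[n-1].
\]
The slight move toward the midpoints only serves to put each design point in the interior of its cell.

\paragraph{The equitable partition ($d\geq 2$).}
Set
\[
\rho=n^{-1/(d+4)},\quad \eta=\frac1{4d},\quad w=\frac{1}{\lceil\rho^{-2-\eta}\rceil},\quad \ell=\rho^{1+\eta},\quad
\varphi(\theta)=\frac8\pi\int_0^\theta\sqrt{t(1-t)}\,\rd t,
\]
and proceed in four steps.
\begin{enumerate}[label=\arabic*.]\setlength\itemsep{0em}
\item Split $\Sd$ into the polytopes $P_k=\{\bb{x}:x_k=\max_{j\in[d+1]}x_j\}$, $k\in[d+1]$. The projective map $\bb{x}\mapsto\bb{y}=(x_j/x_k)_{j\neq k}$ sends $P_k$ onto $[0,1]^d$. This map and its inverse are smooth and preserve convexity. The next steps are carried out in the coordinates $\bb{y}=(y_1,\dots,y_d)$ of each $P_k$.

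\item Divide the range of $(y_1,y_2)$ into squares $Q$ of side $w$. The sets $Q\times[0,1]^{d-2}$ are called \emph{columns}. If some column contains no design point, return the Voronoi partition of $\Sd$ and stop.

\item For each column and each $j\in\{3,\dots,d\}$, draw an independent shift $U$ uniformly from $[0,1]$, and mark the levels $y_j=\varphi(\theta)$ with $\theta\in\ell(U+\mathbb{Z})\cap[\ell,1-\ell]$. These levels divide the column into \emph{grid boxes}. Empty grid boxes are absorbed as follows. Start from the column and, for $j=3,\dots,d$ in turn, slice every current box at the levels of $y_j$. Join each empty slice to the nearest occupied slice of the same box, counting distance in slices and breaking ties downward. The final boxes are called \emph{blocks}. When $d=2$, columns, grid boxes and blocks coincide.

\item Consider a block $Q\times H$ with $N\geq 1$ design points. By Lemma~\ref{lem:equit}, the square $Q$ can almost surely be divided into $N$ convex sets of equal area, each having the projection of one of these points in its interior. This division uses the projections only. The products of these sets with $H$ are the cells.
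\end{enumerate}

Both partitions are admissible, and neither uses $f$, $m$, $\sigma^2$, or the kernel.

Below, $\lambda$ is the Lebesgue measure, $\|\cdot\|$ is the Euclidean norm, $x_+=\max(x,0)$, and $\kappa(E)=\int_E\kappa$. The notations $u\ll u'$ and $u=\OO(u')$ involve constants that may depend on $d$, $m$, $f$, $\sigma^2$, and the constants in Assumption~\ref{H3}. In statements about a fixed point $\bb{s}$, they may also depend on $\bb{s}$ and on the kernel. One writes $u\asymp u'$ if $u\ll u'\ll u$, and $\rightsquigarrow$ for convergence in distribution.

\section{Assumptions}\label{sec:ass}

\begin{enumerate}[label=(H\arabic*)]\setlength\itemsep{0em}
\item $m\in C^2(\Sd)$, and the functions $f$ and $\sigma^2$ are Lipschitz on $\Sd$.\label{H1}
\item $f$ and $\sigma^2$ are bounded away from zero on $\Sd$.\label{H2}
\item $b=b(n)\asymp n^{-2/(d+4)}$.\label{H3}
\item At the point $\bb{s}\in\Int(\Sd)$ under consideration, there are constants $A,c\in(0,\infty)$ and a function $K$ such that, as $b\to0$,\label{H4}
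\[
\kappa_{\bb{s},b}(\bb{x})\leq A\,b^{-d/2}e^{-c\|\bb{x}-\bb{s}\|^2/b}\ \text{ for all }\bb{x},\qquad
b^{d/2}\kappa_{\bb{s},b}(\bb{s}+b^{1/2}\bb{z})\to K(\bb{z})\ \text{ for almost all }\bb{z}.
\]
\end{enumerate}

Assumptions~\ref{H1} and~\ref{H2} are the regularity conditions of \cite{DGKKO}. Assumption~\ref{H3} gives $b$ the order that balances squared bias and variance, so that $b^2\asymp n^{-1}b^{-d/2}\asymp\rho^4$. The requirement $n^{-1/d}=\oo(b)$ of \cite{DGKKO}, which excludes this order when $d\geq4$, is not imposed.

Assumption~\ref{H4} is used for the pointwise results. By dominated convergence, the rescaled kernels tend to $K$ in $L^1$ and in $L^2$. Write
\[
v_K(\bb{s})=\frac{\sigma^2(\bb{s})}{f(\bb{s})}\int_{\R^d}K^2 .
\]
The assumption holds for every bounded, compactly supported density $K$ used with bandwidth $b^{1/2}$. By Lemma~\ref{lem:dir}, it also holds for both Dirichlet kernels, with $v_K=v$. For the Dirichlet kernel of \cite{GO} and for symmetric classical kernels \cite{RW}, the asymptotic variance of the LL estimator is $n^{-1}b^{-d/2}v_K(\bb{s})$.

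\section{Main results}\label{sec:main}

The constant \eqref{eq:tau} comes from an optimization problem whose expected value can be computed exactly. For reals $t_1<\dots<t_N$, let
\begin{equation}\label{eq:Psi}
\Psi(t_1,\dots,t_N)=\min\Big\{\sum_{k=1}^N(c_k-c_{k-1})^2:\ c_0=t_1,\ c_N=t_N,\ t_k\leq c_k\leq t_{k+1}\text{ for }k\in[N-1]\Big\}.
\end{equation}

\begin{proposition}[Optimal cells for a Poisson process]\label{prop:poisson}
If $T_1<T_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$, then, for every $N\geq2$,
\[
\EE\,\Psi(T_1,\dots,T_N)=2\sum_{j=0}^{N-2}(N-1-j)\,\frac{j!}{(j+2)^{j+1}} .
\]
Moreover, $\Psi(T_1,\dots,T_N)/N\to\tau_1$ almost surely.
\end{proposition}

A sequence of partitions is called \emph{local} at $\bb{s}$ if, for every $r>0$, the largest diameter among the cells that meet the ball of radius $rb^{1/2}$ around $\bb{s}$ is $\oo_{\PP}(b^{1/2})$. This prevents the cells from acting as a second, wider kernel. When $d=1$, every admissible sequence is local. Recall that $\tau_d=1$ for $d\geq2$.

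\begin{theorem}[Optimal variance factor]\label{thm:point}
Let $\bb{s}\in\Int(\Sd)$, and suppose that Assumptions~\ref{H1}--\ref{H4} hold.
\begin{itemize}\setlength\itemsep{0em}
\item[(i)] Every sequence of admissible partitions that is local at $\bb{s}$ satisfies
\[
nb^{d/2}\,V_n(\bb{s})\geq\tau_d\,v_K(\bb{s})-\oo_{\PP}(1).
\]
This is true even if the partitions depend on $\bb{s}$, $f$, $m$, $\sigma^2$, and the kernel.
\item[(ii)] Use the taut-string partition if $d=1$ and the equitable partition if $d\geq2$. If $d\geq3$, assume that $\max_{j\in[d+1]}s_j$ is attained by only one index. Then the partitions are local at $\bb{s}$,
\[
nb^{d/2}\,V_n(\bb{s})\to\tau_d\,v_K(\bb{s})\ \text{ in }L^1,\qquad\text{and}\qquad \EE\{R_n^2(\bb{s})\}=\oo(b^2).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The points excluded in (ii) lie on the interfaces between the polytopes $P_k$. Replacing each $x_j$ by $a_jx_j$ in Step~1, for suitable positive constants $a_j$, moves these interfaces away from any given point and does not affect the proof. Hence $\tau_d$ is the optimal factor at every interior point.
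\end{remark}

\begin{remark}
The shape of the blocks is what allows $d$ to be arbitrary. Nothing is known about the position of a design point within its planar cell, so the blocks have width $w=\oo(b)$ in the first two directions. For $d\geq4$, there are too few points to make them that thin in all directions. The other directions, however, play no role in Step~4. In those directions, the random shifts cancel the first-order error, as in an averaged shifted histogram \cite{Scott}, and a width $\ell=\oo(b^{1/2})$ is enough. The function $\varphi$ refines the grid near the faces, where this cancellation fails.
\end{remark}

\begin{corollary}[Mean squared error and asymptotic normality]\label{cor:clt}
In the setting of Theorem~\ref{thm:point}(ii),
\[
\EE\big[\{\hat m_{n,b}(\bb{s})-m(\bb{s})\}^2\big]=\{m_b(\bb{s})-m(\bb{s})\}^2+\tau_d\,n^{-1}b^{-d/2}v_K(\bb{s})+\oo(n^{-4/(d+4)}),
\]
provided that $m_b(\bb{s})-m(\bb{s})=\OO(b)$. If $\EE(|\e_1|^3\mid\bb{X}_1)$ is bounded, then
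\[
n^{1/2}b^{d/4}\{\hat m_{n,b}(\bb{s})-m_b(\bb{s})\}\rightsquigarrow\mathcal{N}\big[0,\tau_d\,v_K(\bb{s})\big].
\]
\end{corollary}

The next result concerns the whole simplex. Let
\[
\mathcal{M}_n=\int_{\Sd}\EE\big[\{\hat m_{n,b}(\bb{s})-m(\bb{s})\}^2\mid\mathcal{D}\big]\,\rd\bb{s}
\]
be the mean integrated squared error (MISE) once the design and the cells have been fixed.

\begin{theorem}[MISE]\label{thm:mise}
Let $d\geq1$ be arbitrary, suppose that Assumptions~\ref{H1}--\ref{H3} hold, and use either Dirichlet kernel. With the taut-string partition if $d=1$ and the equitable partition if $d\geq2$, one has
\begin{equation}\label{eq:mise}
\mathcal{M}_n=b^2\int_{\Sd}g^2+\tau_d\,n^{-1}b^{-d/2}\int_{\Sd}v+r_n,\qquad \EE|r_n|=\oo(n^{-4/(d+4)}).
\end{equation}
In particular, the unconditional MISE has the same expansion. If $d=1$, then every sequence of admissible partitions satisfies \eqref{eq:mise} with the first equality replaced by $\geq$.
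\end{theorem}

\section{Comparison with the competitors}\label{sec:comp}

Table~\ref{tab} compares the optimal factors with the limiting second moment of the normalized volume of a Voronoi cell \cite{Gilbert,DGLW}. For $d=1$, this moment is the classical factor $3/2$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Dimension & $1$ & $2$ & $3$ & $\geq 4$\\
\midrule
Second moment for Voronoi cells & $1.500$ & $1.280$ & $1.179$ & $>1$\\
Optimal factor $\tau_d$ & $1.313$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Voronoi cells and optimal cells under a random design.}\label{tab}
\end{table}

According to \cite[Proposition~2]{GO}, the MISE of the D-LL estimator is given by the right-hand side of \eqref{eq:mise} with $\iota=0$ and with $\tau_d$ replaced by $1$. For every $d\geq2$, the mean-centered D-GM estimator therefore matches the D-LL estimator in both leading constants. Unlike the latter, it always stays within the range of the responses. The mode-centered version has the same variance and differs only through the gradient term in $g$. By Corollary~\ref{cor:clt}, the same pointwise agreement with the LL estimator holds for symmetric classical kernels, such as the Epanechnikov kernel.

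On an interval, the LL estimator keeps a strict advantage. The best efficiency of a GM estimator, measured in sample size, is $1/\tau_1\approx0.762$ instead of $2/3$. Equivalently, the ratio of the optimized MISEs falls from $(3/2)^{4/5}\approx1.383$ to $\tau_1^{4/5}\approx1.244$, and no choice of cells lowers it further.

\begin{remark}
These comparisons are asymptotic. The exponents in the equitable partition were chosen to keep the proofs short, and no claim is made about small samples. Also, the cells have asymptotically equal masses outside a negligible region, but they do not satisfy conditions (A4.d) and (A4.e) of \cite{DGKKO} as stated. Whether a random design admits an admissible partition with exactly equal masses and diameters $n^{-1/d}$, up to logarithmic factors, is not settled here.
\end{remark}

\appendix

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:poisson}}

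Let $I_0=\{t_1\}$, $I_N=\{t_N\}$, and $I_k=[t_k,t_{k+1}]$ for $k\in[N-1]$. Call $(c_k)$ feasible if $c_k\in I_k$ for all $k$, and write $\Delta_k=c_k-c_{k-1}\geq0$. Let $c^*$ be the minimizer in \eqref{eq:Psi}, with increments $\Delta_k^*$. Fix $a>0$.

The first step is to check that $c^*$ also minimizes $\sum_k(\Delta_k-a)_+$. By optimality in the coordinate $c_k$, one has $c_k^*=t_{k+1}$ if $\Delta_{k+1}^*>\Delta_k^*$, and $c_k^*=t_k$ if $\Delta_{k+1}^*<\Delta_k^*$. Set $\chi_k=\mathbf{1}_{\{\Delta_k^*>a\}}$. For any feasible $c$, convexity and summation by parts give
\[
\sum_{k=1}^N\{(\Delta_k-a)_+-(\Delta_k^*-a)_+\}\geq\sum_{k=1}^N\chi_k(\Delta_k-\Delta_k^*)=\sum_{k=1}^{N-1}(\chi_k-\chi_{k+1})(c_k-c_k^*)\geq0,
\]
because every term in the last sum is nonnegative. Given that $x^2=2\int_0^\infty(x-a)_+\,\rd a$ for $x\geq0$, it follows that
\begin{equation}\label{eq:layer}
\Psi(t_1,\dots,t_N)=2\int_0^\infty\min_{c\text{ feasible}}\ \sum_{k=1}^N(\Delta_k-a)_+\,\rd a .
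\end{equation}

The second step is to solve the inner problem by a forward recursion. As $\sum_k\Delta_k$ is fixed, one may minimize $\sum_k|\Delta_k-a|$ instead. Let $c_0^a=t_1$, and let $c_k^a$ be the point of $I_k$ nearest to $c_{k-1}^a+a$. For every feasible $c$ and every $k$,
\[
\sum_{j=1}^k|\Delta_j-a|\geq\sum_{j=1}^k|\Delta_j^a-a|+|c_k-c_k^a| .
\]
Indeed, this follows by induction from
\[
|c_{k-1}-c_{k-1}^a|+|\Delta_k-a|\geq|c_k-c_{k-1}^a-a|=|c_k-c_k^a|+|\Delta_k^a-a|,
\]
where the equality holds because $c_k^a$ lies between $c_{k-1}^a+a$ and $c_k$. Hence $c^a$ is a minimizer. The distances $Z_k=t_{k+1}-c_k^a$ satisfy $Z_0=0$ and
\[
(\Delta_k^a-a)_+=(Z_{k-1}-a)_+\quad(k\leq N),\qquad Z_k=\{t_{k+1}-t_k-(a-Z_{k-1})_+\}_+\quad(k<N).
\]

Now take $t_k=T_k$. The spacing $T_{k+1}-T_k$ is standard exponential and independent of $Z_{k-1}$. Thus $\PP(Z_k>z)=p_ke^{-z}$ for $z\geq0$, where $p_0=0$ and
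\[
p_k=\EE\,e^{-(a-Z_{k-1})_+}=(1-p_{k-1})e^{-a}+p_{k-1}(a+1)e^{-a}=e^{-a}(1+ap_{k-1}).
\]
Consequently, $\EE(Z_k-a)_+=p_ke^{-a}=\sum_{j=0}^{k-1}a^je^{-(j+2)a}$. Summing over $k\in\{0,\dots,N-1\}$ and integrating in \eqref{eq:layer} yields the stated expectation. In particular, $\EE\,\Psi(T_1,\dots,T_N)/N\to\tau_1$, and the two expressions in \eqref{eq:tau} agree by summation of the geometric series.

Finally, splitting a feasible sequence in two and shortening the two cells adjacent to the split shows that
\[
\Psi(t_1,\dots,t_{N+M})\geq\Psi(t_1,\dots,t_N)+\Psi(t_{N+1},\dots,t_{N+M}).
\]
The spacings are independent and identically distributed, so Kingman's subadditive ergodic theorem \cite{Kingman}, applied to $-\Psi$, gives almost sure convergence to the limit of the normalized means. \qed

\subsection{Proof of Theorem~\ref{thm:point} when $d=1$}

Write $h=b^{1/2}$ and $\kappa=\kappa_{s,b}$. Let $G(x)$ be the distance between the second design point to the left of $x$ and the second one to its right, with $0$ or $1$ replacing a missing point. In every admissible partition, a cell that contains $x$ has length at most $G(x)$. By Assumption~\ref{H2} and binomial tail bounds, $\sup_x\EE\{G^2(x)\}\ll n^{-2}$ and $\sup_xG(x)=\OO_{\PP}(n^{-1}\ln n)$.

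For $u\in L^2[0,1]$, let $V[u]=\sum_i\sigma^2(X_i)(\int_{B_i}u)^2$. Then $V[\cdot]^{1/2}$ is a seminorm. By the Cauchy--Schwarz inequality, $V[u]\ll\int u^2G$, and by Assumption~\ref{H1}, $|R_n(s)|\ll\int\kappa G$. Minkowski's inequality then gives, for every admissible partition,
\begin{equation}\label{eq:dom}
\{\EE(V[u]^2)\}^{1/2}\ll n^{-1}\int u^2,\qquad \EE\{R_n^2(s)\}\ll n^{-2}.
\end{equation}
These bounds are uniform in $s$.

Fix reals $z_1<z_2$, and let $J=[s+hz_1,s+hz_2]$. The number $M$ of design points in $J$ satisfies $M/\{nf(s)\lambda(J)\}\to1$ in probability. Let $\Psi_J$ be the value of \eqref{eq:Psi} at these points. By writing $c_k=t_k+\gamma_k(t_{k+1}-t_k)$ with $\gamma_k\in[0,1]$, one sees that $\Psi$ is a nondecreasing function of the spacings and is homogeneous of degree $2$.

Given $M$, the distribution function of the design maps the points in $J$ to a uniform sample on an interval. It multiplies all lengths within $J$ by $f(s)\{1+\OO(h)\}$. Uniform spacings are normalized exponential variables, so Proposition~\ref{prop:poisson} and the law of large numbers imply that
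\[
\Psi_J=\tau_1M\{\lambda(J)/M\}^2\{1+\oo_{\PP}(1)\}=\frac{\tau_1\lambda(J)}{nf(s)}\{1+\oo_{\PP}(1)\}.
\]

Every admissible partition satisfies $\sum_{X_i\in J}\lambda(B_i)^2\geq\Psi_J$. For the taut string, the reverse inequality holds up to $\oo_{\PP}(h/n)$. To see this, replace the $M-1$ values $c_i^*$ that separate the points of $J$ by the minimizer defining $\Psi_J$. The new sequence is feasible, and its $M$ relevant cells have total squared length at most $\Psi_J+2\sup G^2$. By minimality, the same bound holds for $c^*$. The move toward the midpoints adds $\OO(Mn^{-1}\sup G^2)$.

Let $K_0$ be a step function with compact support, and set $\kappa_0(x)=h^{-1}K_0\{(x-s)/h\}$. A bounded number of cells meet a jump of $\kappa_0$, and their contribution to $nhV[\kappa_0]$ is $\OO(nh^{-1}\sup G^2)=\oo_{\PP}(1)$. Applying the preceding paragraph to each step, one obtains
\[
nh\,V[\kappa_0]\geq\tau_1\frac{\sigma^2(s)}{f(s)}\int K_0^2-\oo_{\PP}(1),
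\]
with equality up to $\oo_{\PP}(1)$ for the taut string. Moreover, by \eqref{eq:dom} and Assumption~\ref{H4},
\[
\limsup_{n\to\infty}\ nh\,\EE\,V[\kappa-\kappa_0]\ll\int(K-K_0)^2 .
\]
Letting $K_0\to K$ in $L^2$ proves (i), as well as convergence in probability in (ii). By \eqref{eq:dom}, the sequence $nhV_n(s)$ is bounded in $L^2$, so it also converges in $L^1$. The bound on $R_n$ is contained in \eqref{eq:dom}. \qed

\subsection{Proof of Theorem~\ref{thm:point} when $d\geq2$}

To prove (i), take a nonzero continuous function $q$ with compact support, and set $q_n(\bb{x})=q\{b^{-1/2}(\bb{x}-\bb{s})\}$. Locality implies that $\max_i\sup_{\bb{x}\in B_i}|q_n(\bb{X}_i)-q_n(\bb{x})|=\oo_{\PP}(1)$. Hence $\sum_iW_iq_n(\bb{X}_i)\to\int Kq$ in probability. By the Cauchy--Schwarz inequality, and Chebyshev's inequality for the denominator,
\[
nb^{d/2}V_n(\bb{s})\geq\frac{\{\sum_iW_iq_n(\bb{X}_i)\}^2}{n^{-1}b^{-d/2}\sum_iq_n^2(\bb{X}_i)/\sigma^2(\bb{X}_i)}
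=\frac{\sigma^2(\bb{s})}{f(\bb{s})}\,\frac{(\int Kq)^2}{\int q^2}+\oo_{\PP}(1).
\]
It remains to let $q\to K$ in $L^2$.

The proof of (ii) rests on two bounds, \eqref{eq:V} and \eqref{eq:R} below, that hold uniformly over all probability densities $\kappa$ on $\Sd$. The function $\omega$, the set $\mathcal{B}$, the event $\mathcal{E}$, and the regular grid boxes are those of Lemmas~\ref{lem:grid} and~\ref{lem:counts}.

\emph{Variance.} On $\mathcal{E}$, a cell either lies in a regular grid box or is contained in $\mathcal{B}$. For cells of the first kind, use $W_i^2\leq\lambda(B_i)\int_{B_i}\kappa^2$ and Lemma~\ref{lem:counts}. The weights of the other cells add up to at most $\kappa(\mathcal{B})$. As $V_n\ll1$ in all cases, one has
\begin{equation}\label{eq:V}
V_n\leq\frac{1+\OO(\rho^{1/10})}{n}\int_{\Sd}\frac{\kappa^2\sigma^2}{f}+\OO\{\kappa(\mathcal{B})^2+\mathbf{1}_{\mathcal{E}^c}\}.
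\end{equation}

\emph{Discretization error.} Let $\kappa^*$ be the largest $\kappa$-mass of a column. Let $\mathcal{F}$ be the $\sigma$-field generated by the shifts and, for each design point, by its grid box and its coordinates $(y_1,y_2)$. Then $\mathcal{E}\in\mathcal{F}$, and on $\mathcal{E}$ the labeled partition is $\mathcal{F}$-measurable.

Given $\mathcal{F}$, the vectors $(y_3,\dots,y_d)$ of the design points are independent. In the coordinates $\bb{y}$, the design density is Lipschitz and bounded below, and grid boxes have diameter $\OO(\ell)$. Each of these vectors therefore has a conditional density within a factor $1+\OO(\ell)$ of the uniform density on its box. Its conditional mean is the center of that box, up to $\OO(\ell^2)$.

Let $\tilde m$ denote $m$ in the coordinates $\bb{y}$. For $\bb{x}$ with coordinates $\bb{y}$, let $\mu_j(\bb{x})$ be the midpoint of the $j$th side of its grid box, and set
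\[
T(\bb{x})=\sum_{j=3}^d\partial_j\tilde m(\bb{y})\{\mu_j(\bb{x})-y_j\}=\OO(\ell).
\]
On $\mathcal{E}$, if $\bb{x}\in B_i$ and $B_i$ lies in a regular grid box, then Taylor's formula yields
\[
\EE\{m(\bb{X}_i)\mid\mathcal{F}\}-m(\bb{x})=T(\bb{x})+\OO(w+\ell^2).
\]
The shape of the planar cell enters only through the term $\OO(w)$. It follows that, on $\mathcal{E}$,
\[
R_n=\sum\nolimits'W_i\big[m(\bb{X}_i)-\EE\{m(\bb{X}_i)\mid\mathcal{F}\}\big]+\int_{\Sd}\kappa T+\OO\{w+\ell^2+\kappa(\mathcal{B})\},
\]
where $\sum'$ runs over the cells in regular grid boxes.

Given $\mathcal{F}$, the terms of $\sum'$ are independent, centered, and $\OO(\ell W_i)$. The conditional second moment of this sum is thus $\OO(\ell^2\sum_iW_i^2)=\OO(\ell^2\kappa^*)$. Next, the restriction of $T$ to a column $C$ depends only on the shifts of that column. The variables $\int_C\kappa T=\OO\{\ell\kappa(C)\}$ are therefore independent, and $\int\kappa T$ has variance $\OO(\ell^2\kappa^*)$. By Lemma~\ref{lem:grid}(i), its mean is $\OO(\ell^2\int\kappa\omega)$. Given that $\omega\geq1$ and $|R_n|\ll1$, one concludes that
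\begin{equation}\label{eq:R}
\EE(R_n^2)\ll w^2+\ell^4\Big(\int_{\Sd}\kappa\omega\Big)^2+\ell^2\kappa^*+\kappa(\mathcal{B})^2+n^{-2}.
\end{equation}

\emph{Conclusion.} Fixing $(y_1,y_2)$ amounts to imposing two affine equations on $\bb{x}$. Each column thus lies within distance $\OO(w)$ of an affine subspace of codimension $2$. Integrating the envelope in Assumption~\ref{H4} gives
\begin{equation}\label{eq:col}
\kappa_{\bb{s},b}^*\ll A\,w^2/b,
\end{equation}
with a constant that depends only on $c$ and $d$.

The function $\omega$ is integrable. It is also bounded near $\bb{s}$, because $\omega\equiv1$ if $d=2$, while $\bb{s}$ is interior to some $P_k$ if $d\geq3$. For large $n$, a fixed neighborhood of $\bb{s}$ is therefore disjoint from $\mathcal{B}$. On $\mathcal{E}$, the cells that meet this neighborhood have diameter $\OO(\ell)=\oo(b^{1/2})$, which proves locality. The envelope also shows that $\int\kappa_{\bb{s},b}\,\omega=\OO(1)$ and $\kappa_{\bb{s},b}(\mathcal{B})=\OO(n^{-1})$.

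As $w=\oo(b)$ and $\ell^2=\oo(b)$, it follows from \eqref{eq:R} and \eqref{eq:col} that $\EE\{R_n^2(\bb{s})\}=\oo(b^2)$. By \eqref{eq:V}, one has $\EE\{nb^{d/2}V_n(\bb{s})-v_K(\bb{s})\}_+\to0$. By (i) and bounded convergence, one also has $\EE\{v_K(\bb{s})-nb^{d/2}V_n(\bb{s})\}_+\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:clt}}

The mean squared error equals $\EE\{(m_b-m+R_n)^2+V_n\}$ at $\bb{s}$, so its expansion follows from Theorem~\ref{thm:point}(ii). Given $\mathcal{D}$, the variables $W_i\e_i$ are independent and centered, and their Lyapunov ratio is $\OO(\max_iW_i/V_n^{1/2})$. The bounds on the cells obtained above give $\max_iW_i=\OO_{\PP}(n^{-1}b^{-d/2}\ln n)$, so this ratio tends to $0$ in probability. By the Berry--Esseen inequality, applied conditionally, $V_n^{-1/2}\sum_iW_i\e_i\rightsquigarrow\mathcal{N}[0,1]$. Since $n^{1/2}b^{d/4}\asymp b^{-1}$, the term $R_n$ is negligible, and Slutsky's lemma completes the argument. \qed

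\subsection{Proof of Theorem~\ref{thm:mise}}

One has $\mathcal{M}_n=\int(m_b-m+R_n)^2+\int V_n$. By Lemma~\ref{lem:dir}(iii) and dominated convergence, $b^{-2}\int(m_b-m)^2\to\int g^2$. It is thus enough to show that
\begin{equation}\label{eq:goal}
\int_{\Sd}\EE(R_n^2)=\oo(\rho^4),\qquad\int_{\Sd}\EE\,|nb^{d/2}V_n-v|\to0 .
\end{equation}
Note that $\psi$ is integrable, and that $\int\kappa_{\bb{s},b}^2\leq\sup\kappa_{\bb{s},b}\ll b^{-d/2}\psi(\bb{s})$ by Lemma~\ref{lem:dir}(i).

Let $d=1$. The first claim in \eqref{eq:goal} holds for every admissible partition by \eqref{eq:dom}. The same display gives $\EE\{nb^{1/2}V_n(s)\}\ll\psi(s)$, so the second claim follows from Theorem~\ref{thm:point}(ii) and dominated convergence, with $\tau_1v$ in place of $v$. For arbitrary admissible partitions, Theorem~\ref{thm:point}(i) and dominated convergence yield $\int\EE(\tau_1v-nb^{1/2}V_n)_+\to0$, which is the required lower bound.

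Let $d\geq2$. By Jensen's inequality, Lemma~\ref{lem:dir}(ii), and Lemma~\ref{lem:counts},
\[
\int_{\Sd}\Big(\int\kappa_{\bb{s},b}\,\omega\Big)^2\rd\bb{s}\ll\int_{\Sd}\omega^2<\infty,\qquad
\int_{\Sd}\kappa_{\bb{s},b}(\mathcal{B})^2\,\rd\bb{s}\ll\lambda(\mathcal{B})\ll\rho^{21/5}.
\]
Moreover, \eqref{eq:col} holds with $A\ll\psi(\bb{s})$ and $c=1/8$. Integrating \eqref{eq:R}, one finds
\[
\int_{\Sd}\EE(R_n^2)\ll w^2+\ell^4+\ell^2w^2/b+\rho^{21/5}+n^{-2}=\oo(\rho^4).
\]
Likewise, \eqref{eq:V} shows that $\int\EE(nb^{d/2}V_n-C\psi)_+\to0$ for a sufficiently large constant $C$, which may be chosen so that $v\leq C\psi$. Finally, Theorem~\ref{thm:point}(ii) applies at almost every $\bb{s}$. Dominated convergence then gives $\int\EE|\min(nb^{d/2}V_n,C\psi)-v|\to0$, and \eqref{eq:goal} follows. \qed

\section{Technical lemmas}\label{app:lemmas}

The first lemma is the step that has no counterpart on the line. It relies on the following theorem \cite{BKS,Sakai,Soberon}: given two absolutely continuous probability measures with bounded support in $\R^2$ and an integer $N\geq1$, the plane can be divided into $N$ convex sets with disjoint interiors, each of mass $1/N$ under both measures.

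\begin{lemma}\label{lem:equit}
Let $Q$ be a closed square. For almost every $(\bb{p}_1,\dots,\bb{p}_N)\in Q^N$, there exist convex compact sets $C_1,\dots,C_N$ of equal area, with disjoint interiors and union $Q$, such that $\bb{p}_i\in\Int(C_i)$ for all $i$. They can be chosen as a measurable function of the points.
\end{lemma}

\begin{proof}
Apply the theorem to the uniform distribution on $Q$ and to $N^{-1}\sum_i\nu_i$, where $\nu_i$ is uniform on the disc of radius $\delta$ around $\bb{p}_i$. The resulting sets $C_j'$ define a doubly stochastic matrix $(\nu_i(C_j'))$. By Birkhoff's theorem, they can be relabeled so that $\nu_i(C_i')>0$ for all $i$. One may assume that the points are interior to $Q$, so that the discs lie in $Q$ for small $\delta$. Intersect the closures of the sets with $Q$, and let $\delta\to0$ along a subsequence provided by Blaschke's selection theorem. Area is continuous on convex compact sets, so the limits form an equal-area partition of $Q$ with $\bb{p}_i\in C_i$.

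Let $O\subset\R^{2N}$ be the union of the open sets $\Int(C_1)\times\dots\times\Int(C_N)$ over all labeled equal-area convex partitions of $Q$. It has just been shown that almost every configuration belongs to a convex body whose interior lies in $O$. The set $O$ has positive lower density at such a configuration, which is therefore not a density point of $O^c$. By Lebesgue's density theorem, $Q^N\setminus O$ is a null set. Finally, countably many of the open products cover $O$, and one may select the first that contains the configuration.
\end{proof}

The next two lemmas concern the equitable partition. On each polytope $P_k$, define
\[
\omega(\bb{x})=\prod_{j=3}^d\{y_j(1-y_j)\}^{-1/3}.
\]
Every factor is at least $1$, and $\int_{\Sd}\omega^p<\infty$ for $p<3$.

\begin{lemma}\label{lem:grid}
For large $n$ and uniformly in $\bb{x}$, the following statements hold.
\begin{itemize}\setlength\itemsep{0em}
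\item[(i)] For $j\geq3$, the midpoint $\mu_j(\bb{x})$ of the $j$th side of the grid box of $\bb{x}$ satisfies $|\EE\,\mu_j(\bb{x})-y_j|\ll\ell^2\omega(\bb{x})$.
\item[(ii)] The grid box of $\bb{x}$, and every grid box that touches it in the same column, has volume $\gg w^2\ell^{d-2}/\omega(\bb{x})$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $y_j=\varphi(\theta)$ and $\delta=\min(\theta,1-\theta)$. Then
\[
\varphi'(\theta)\asymp\delta^{1/2}\asymp\{y_j(1-y_j)\}^{1/3},\qquad|\varphi''(\theta)|\ll\delta^{-1/2}.
\]
If $\delta\geq2\ell$, the side containing $y_j$ is $[\varphi(\theta-\ell U'),\varphi(\theta+\ell-\ell U')]$, with $U'$ uniform on $[0,1]$. The linear terms in the Taylor expansion of its midpoint have mean zero, which leaves $\OO(\ell^2\delta^{-1/2})$. If $\delta<2\ell$, the side has length $\OO(\ell^{3/2})=\OO(\ell^2\delta^{-1/2})$. This proves (i).

On the $\theta$-scale, all sides have length between $\ell$ and $2\ell$. Consider the side containing $\theta$ or one of its neighbors. On the middle half of that side, the distance to $\{0,1\}$ is at least $\max(\ell/4,\delta-4\ell)\gg\delta$. Its image under $\varphi$ thus has length $\gg\ell\delta^{1/2}$. Multiplying over $j$ proves (ii).
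\end{proof}

Let $\mathcal{B}=\{\bb{x}\in\Sd:\omega(\bb{x})>\rho^{-3/2}\}$. A grid box is called \emph{regular} if it is not contained in $\mathcal{B}$.

\begin{lemma}\label{lem:counts}
Under Assumptions~\ref{H1} and~\ref{H2}, one has $\lambda(\mathcal{B})\ll\rho^{21/5}$. Furthermore, there is an event $\mathcal{E}$, determined by the shifts and by the numbers of points in the grid boxes, such that $\PP(\mathcal{E}^c)\ll n^{-2}$ and the following holds on $\mathcal{E}$. Every column is occupied, every regular grid box is a block, and every cell $B_i$ in a regular grid box satisfies
\[
\sup_{\bb{x}\in B_i}|nf(\bb{x})\lambda(B_i)-1|\ll\rho^{1/10}.
\]
\end{lemma}

\begin{proof}
The first claim is Markov's inequality for $\omega^{14/5}$. Next, $nw^2\ell^{d-2}\asymp\rho^{-2+d\eta}=\rho^{-7/4}$. Condition on the shifts, and consider the columns, the regular grid boxes, and the grid boxes that touch a regular one in the same column. There are $\OO(n)$ such sets. By Lemma~\ref{lem:grid}(ii), the expected number of design points in each of them is $\gg\rho^{-1/4}$. Let $\mathcal{E}$ be the event that all their counts lie within a factor $1\pm\rho^{1/10}$ of their expectations. Chernoff's bound gives $\PP(\mathcal{E}^c)\ll n\exp(-c\rho^{-1/20})\ll n^{-2}$ for some $c>0$.

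On $\mathcal{E}$, at each stage of Step~3, the slice containing a given regular grid box is occupied, and so are the adjacent slices. Nothing is ever joined to that slice, so the grid box is a block. Its cells have equal volumes in the coordinates $\bb{y}$. Both $f$ and the Jacobian of the projective map are constant on the block up to a factor $1+\OO(\ell)$, which gives the last claim.
\end{proof}

The last lemma gathers the properties of the two Dirichlet kernels. For the mode-centered kernel, closely related estimates are given in \cite{OT}.

\begin{lemma}\label{lem:dir}
For either Dirichlet kernel and all sufficiently small $b$, the following statements hold, with constants independent of $\bb{s}$ and $\bb{x}$.
\begin{itemize}\setlength\itemsep{0em}
\item[(i)] One has
\[
\kappa_{\bb{s},b}(\bb{x})\ll b^{-d/2}\psi(\bb{s})\exp\Big\{-\frac1{2b}\sum_{j=1}^{d+1}(\sqrt{s_j}-\sqrt{x_j})^2\Big\}.
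\]
Assumption~\ref{H4} holds at every interior point, with $A\ll\psi(\bb{s})$, $c=1/8$, and $\int K^2=\psi(\bb{s})$.
\item[(ii)] One has $\int_{\Sd}\kappa_{\bb{s},b}(\bb{x})\,\rd\bb{s}\ll1$.
\item[(iii)] Under Assumption~\ref{H1}, one has $|m_b-m|\ll b$ on $\Sd$ and $(m_b-m)/b\to g$ pointwise on $\Int(\Sd)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u_j=\alpha_j-1\geq0$ and $u=\sum_{j=1}^{d+1}u_j$. Then $|u_j-s_j/b|\leq1$ and $u=b^{-1}+\OO(1)$. As $\Gamma(t+1)\asymp(1+t)^{1/2}(t/e)^t$ for $t\geq0$,
\[
\kappa_{\bb{s},b}(\bb{x})\ll u^{d+1/2}\prod_{j=1}^{d+1}(1+u_j)^{-1/2}\exp\Big\{-\sum_{j=1}^{d+1}u_j\ln\frac{u_j}{ux_j}\Big\}.
\]
The factor in front of the exponential is $\OO\{b^{-d/2}\psi(\bb{s})\}$. The Kullback--Leibler divergence dominates the squared Hellinger distance, so the sum in the exponent is at least
\[
\sum_{j=1}^{d+1}(\sqrt{u_j}-\sqrt{ux_j})^2\geq\frac1{2b}\sum_{j=1}^{d+1}(\sqrt{s_j}-\sqrt{x_j})^2-\OO(1).
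\]
This proves the bound in (i). The envelope in Assumption~\ref{H4} follows from $|s_j-x_j|\leq2|\sqrt{s_j}-\sqrt{x_j}|$. At a fixed interior point, Stirling's formula and a second-order expansion of the exponent show that $K$ is the centered normal density with covariance matrix $\mathrm{diag}(\bb{s})-\bb{s}\bb{s}^{\top}$. This matrix has determinant $s_1\cdots s_{d+1}$, so $\int K^2=\psi(\bb{s})$.

The map $\bb{s}\mapsto(\sqrt{s_1},\dots,\sqrt{s_{d+1}})$ sends $\psi(\bb{s})\,\rd\bb{s}$ to a multiple of the surface measure on an orthant of the $d$-dimensional unit sphere. Statement (ii) thus follows from (i).

Finally, let $\bar\alpha=\sum_j\alpha_j$. The kernel has mean $\bb{a}=(\alpha_j/\bar\alpha)_{j\in[d]}=\bb{s}+\OO(b)$ and covariance matrix $\{\mathrm{diag}(\bb{a})-\bb{a}\bb{a}^{\top}\}/(\bar\alpha+1)=\OO(b)$. Taylor's formula gives $|m_b-m|\ll b$. At a fixed interior point, $a_j-s_j=\iota b\{1-(d+1)s_j\}+\OO(b^2)$, and the Gaussian envelope shows that the Taylor remainder contributes $\oo(b)$. This proves (iii).
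\end{proof}

\end{document}
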